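# Global quadratic convergence and optimal order of monotone iterates for semilinear obstacle problems with an M-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete one- and two-sided obstacle problems with a nonsingular M-matrix and a nondecreasing diagonal nonlinearity. We construct monotone sequences of lower and upper solutions that cost a single affine two-sided obstacle problem per iteration. If the nonlinearity has a Lipschitz derivative, their gap satisfies a quadratic estimate that contracts from the first iteration on, for every initial pair. The matrix need not be positive definite. For complementarity problems, a variant that solves only ordinary linear complementarity problems has order four at the cost at which the method of Zeng, Chen and Xu has order two. We also prove that order two per subproblem is optimal, uniformly in the dimension, among deterministic methods that access the matrix only through affine obstacle problems and matrix-vector products. This holds for every nondecreasing, non-affine $C^2$ nonlinearity, even if it is completely known and the matrix is symmetric and well conditioned.

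**MSC:** 65K15; 65H10; 65Y20; 90C33

**Keywords:** obstacle problem; M-matrix; upper and lower solutions; monotone iteration; global quadratic convergence; optimal order

## 1 Introduction

Obstacle problems for an operator $-\Delta U+\vec\beta\cdot\nabla U+\mathcal F(U,x)$, with $\mathcal F$ nondecreasing in $U$, describe constrained reaction and diffusion processes. A discretization that preserves the maximum principle (see [1, 2]) leads to the problem of finding $u\in K=\{v\in\mathbb R^n:\phi\le v\le\psi\}$ such that

$$
(Au+f(u))_i\ge0\ \text{ if } u_i<\psi_i,\qquad (Au+f(u))_i\le0\ \text{ if } u_i>\phi_i. \tag{1.1}
$$

Throughout, $A$ is a nonsingular M-matrix, $K$ is nonempty, and $f(v)=(f_i(v_i))$ has continuous nondecreasing components. Infinite bounds are allowed. For $\psi=+\infty$, (1.1) is a nonlinear complementarity problem.

By the *affine problem* $(g,a,b)$ we mean (1.1) with bounds $a,b$ and with $f$ replaced by a diagonal map $g$ whose components are affine and nondecreasing. Its matrix is an M-matrix, hence a P-matrix, so it has exactly one solution [3, Section 3.5]. For $b=+\infty$ it is a linear complementarity problem (LCP).

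Zeng, Chen and Xu [1] extended the accelerated monotone iterations of Pao [4] and Boglaev [5] to (1.1). They solve two affine problems per iteration, one for the lower iterate and one for the upper. If $v^TAv\ge\sigma v^Tv$ with $\sigma>0$, and $f\in C^2$ satisfies $f_i'\ge c_1$ and $|f_i''|\le c_2$ between the initial iterates, their Theorems 4.1 and 5.1 state that

$$
\|\bar u^{k+1}-\underline u^{k+1}\|_2\le\frac{c_2}{\sigma+c_1}\,\|\bar u^{k}-\underline u^{k}\|_2^2. \tag{1.2}
$$

This is order $\sqrt2$ per subproblem, and it gives a contraction only after the gap has become small.

The Josephy–Newton method [3, Chapter 7] has order two with one subproblem, but its general theory is local and provides no enclosure. Enclosing methods of higher order are known for equations [6, 7], at the price of several solves per iteration. Computable enclosures for almost linear complementarity problems are given in [8]. The cost of a single affine problem is a separate question, treated for example in [9–11]. Here we count subproblems.

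Let $W_k$ denote the gap in a weighted maximum norm. Our results are the following.

1. One affine two-sided problem per iteration yields both monotone sequences. If the $f_i'$ are Lipschitz between the initial iterates, then, with an explicit constant $\gamma$,
$$
\frac{\gamma W_{k+1}}{1+\gamma W_{k+1}}\le\Big(\frac{\gamma W_k}{1+\gamma W_k}\Big)^2\qquad\text{for all }k\ge0 \tag{1.3}
$$
(Theorem 4.1). The quantity being squared is always less than one. Positive definiteness is not needed.

2. For complementarity problems with the same regularity, one LCP per iteration gives $W_{k+1}\le\gamma W_k^2$ (Theorem 5.1). The two LCPs of an iteration of [1] therefore suffice for order four.

3. Among deterministic methods that access $A$ only through affine problems and matrix-vector products, order two is optimal when the dimension is unrestricted. For every nondecreasing, non-affine $C^2$ nonlinearity, the worst-case number of subproblems is $\log_2\ln(1/\varepsilon)+O(1)$. A fixed number of parallel solves does not lower this number of rounds (Theorem 6.1).

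The use of linearized problems on shrinking boxes is related to the proximity scaling of Hochbaum and Shanthikumar [12]. Lower bounds of order $\ln\ln(1/\varepsilon)$ are known when the nonlinear function is hidden behind a derivative oracle [13, 14]. In our lower bound the nonlinearity is known, the oracle solves entire obstacle problems, and the leading constant is exact. The proof uses Nemirovsky's resisting oracle for matrices [15], sign-pattern counting in the manner of Warren [16], and a rounding argument as in Beck and Fiala [17].

Section 2 collects facts about upper and lower solutions. Sections 3 and 4 present the algorithm and its rate, and Section 5 treats one-sided subproblems. Section 6 proves optimality, and Section 7 gives two examples.

## 2 Upper and lower solutions and an initial pair

A vector $v\in K$ is an *upper solution* of (1.1) if $(Av+f(v))_i\ge0$ whenever $v_i<\psi_i$. It is a *lower solution* if $(Av+f(v))_i\le0$ whenever $v_i>\phi_i$. A solution is a vector with both properties. Since the off-diagonal entries of $A$ are nonpositive,

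$$
v\le v'\ \text{ and }\ v_i=v_i'\quad\Longrightarrow\quad(Av)_i\ge(Av')_i. \tag{2.1}
$$

The next two lemmas are standard.

**Lemma 2.1** *If $\underline u$ is a lower solution and $\bar u$ is an upper solution, then $\underline u\le\bar u$.*

*Proof* Let $z=\underline u-\bar u$, and suppose that $I=\{i:z_i>0\}$ is nonempty. For $i\in I$ we have $\underline u_i>\phi_i$ and $\bar u_i<\psi_i$, so $(Az)_i\le f_i(\bar u_i)-f_i(\underline u_i)\le0$. Since $z_j\le0$ outside $I$, it follows that $A_{II}z_I\le0$. But $A_{II}^{-1}\ge0$, so $z_I\le0$, a contradiction. □

**Lemma 2.2** *Let $y\in K$, and let $z\ge0$ satisfy $Az\ge|Ay+f(y)|$. Then $\max\{\phi,y-z\}$ is a lower solution and $\min\{\psi,y+z\}$ is an upper solution.*

*Proof* Let $x=\min\{\psi,y+z\}$. If $x_i<\psi_i$, then (2.1) and $x\ge y$ give $(Ax+f(x))_i\ge(Ay+Az+f(y))_i\ge0$. The other assertion is symmetric. □

Let $e$ be the vector of ones. We fix a vector $w>0$ with $Aw\ge0$ and put

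$$
\sigma_i=(Aw)_i/w_i,\qquad \|v\|_w=\max_i|v_i|/w_i.
$$

The choice $w=A^{-1}e$ is always possible and makes every $\sigma_i$ positive. If $A$ is diagonally dominant by rows, one can take $w=e$. When $Aw>0$, a multiple of $w$ serves as $z$ in Lemma 2.2.

## 3 A monotone algorithm with one subproblem per iteration

We choose an affine function that lies between $f_i$ and a translate of $f_i$. The solution of the resulting subproblem is then a lower solution, and a truncated translate of it is an upper solution.

**Algorithm 3.1** Start from a lower solution $\underline u^0$ and an upper solution $\bar u^0$. For $k\ge0$ put $W_k=\|\bar u^k-\underline u^k\|_w$ and proceed as follows.

*Step 1.* For each $i$ with $\underline u_i^k<\bar u_i^k$, let $m_i$ and $M_i$ be the infimum and supremum of the difference quotients of $f_i$ on $[\underline u_i^k,\bar u_i^k]$. Let $\kappa_k$ be the least nonnegative number such that

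$$
M_i-m_i\le\kappa_k(m_i+2\sigma_i) \tag{3.1}
$$

for all these $i$, and put

$$
\delta_k=\frac{\kappa_k}{1+2\kappa_k}\,W_k.
$$

If no finite $\kappa_k$ exists, put $\kappa_k=\infty$ and $\delta_k=W_k/2$.

*Step 2.* Put

$$
h=\delta_kw,\qquad a=\underline u^k,\qquad b=\max\{a,\bar u^k-h\},\qquad p=\min\{a+h,b\}.
$$

Let $g_i$ be the affine function, constant if $a_i=b_i$, with

$$
g_i(a_i)=f_i(p_i)+\tfrac12\sigma_ih_i,\qquad g_i(b_i)=f_i(b_i)+\tfrac12\sigma_ih_i.
$$

*Step 3.* Let $v$ solve the affine problem $(g,a,b)$, and set

$$
\underline u^{k+1}=v,\qquad \bar u^{k+1}=\min\{\bar u^k,v+h\}.
$$

Each $g_i$ is nondecreasing because $p_i\le b_i$. For $f\in C^1$, the numbers $m_i,M_i$ are the extreme values of $f_i'$ on the current interval; the method of [1] also uses $M_i$.

**Lemma 3.1** *Let $F$ have difference quotients in $[m,M]$ on $[a,c]$, where $0\le m\le M\le\infty$. Let $a<b\le c$, let $h,s\ge0$, and put $p=\min\{a+h,b\}$. Suppose that $p=b$ or*

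$$
(M-m)(b-p)\le(m+2s)h. \tag{3.2}
$$

*Let $g$ be affine with $g(a)=F(p)+sh/2$ and $g(b)=F(b)+sh/2$. Then, for $t\in[a,b]$,*

$$
F(t)\le g(t),\qquad\text{and}\qquad g(t)\le F(t+h)+sh\ \text{ if } t+h\le c.
$$

*Proof* If $p=b$, then $g$ is constant and $t\le b\le t+h$, so both inequalities follow from monotonicity.

Otherwise $p=a+h<b$. Write $t=a+\lambda(b-a)$ and $\tau=p+\lambda(b-p)$. Then

$$
\tau-t=(1-\lambda)h,\qquad t+h-\tau=\lambda h,\qquad g(t)=F(\tau)+E+sh/2,
$$

where

$$
E=\lambda\big(F(b)-F(\tau)\big)-(1-\lambda)\big(F(\tau)-F(p)\big).
$$

For $0<\lambda<1$, $E$ equals $\lambda(1-\lambda)(b-p)$ times a difference of two difference quotients. At $\lambda=0,1$ it vanishes. By (3.2),

$$
|E|\le\lambda(1-\lambda)(m+2s)h\le mh\min\{\lambda,1-\lambda\}+sh/2.
$$

Therefore

$$
g(t)-F(t)\ge m(1-\lambda)h+E+sh/2\ge0,
$$

and, if $t+h\le c$,

$$
F(t+h)+sh-g(t)\ge m\lambda h-E+sh/2\ge0.\qquad\square
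$$

**Lemma 3.2** *Let $\underline u$ and $\bar u$ be lower and upper solutions, and let $h=\delta w$ with $\delta\ge0$. Suppose that $\underline u\le v\le\bar u$ and*

$$
(Av)_i+f_i(v_i)\le0\quad\text{whenever } v_i>\underline u_i, \tag{3.3}
$$

$$
(Av)_i+f_i(v_i+h_i)+\sigma_ih_i\ge0\quad\text{whenever } v_i+h_i<\bar u_i. \tag{3.4}
$$

*Then $v$ is a lower solution and $x=\min\{\bar u,v+h\}$ is an upper solution.*

*Proof* Both vectors lie between $\underline u$ and $\bar u$, hence in $K$. If $v_i>\underline u_i$, use (3.3). If $v_i=\underline u_i>\phi_i$, then (2.1) gives $(Av+f(v))_i\le(A\underline u+f(\underline u))_i\le0$. Thus $v$ is a lower solution.

If $x_i=\bar u_i<\psi_i$, then (2.1) gives $(Ax+f(x))_i\ge(A\bar u+f(\bar u))_i\ge0$. If $x_i<\bar u_i$, then $x_i=v_i+h_i$ and

$$
(Ax)_i\ge(A(v+h))_i=(Av)_i+\sigma_ih_i,
$$

so (3.4) applies. □

**Theorem 3.1** *The iterates $\underline u^k$ and $\bar u^k$ of Algorithm 3.1 are lower and upper solutions, respectively. They converge to the unique solution $u$ of (1.1), and*

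$$
\underline u^k\le\underline u^{k+1}\le u\le\bar u^{k+1}\le\bar u^k,\qquad W_{k+1}\le\delta_k\le\tfrac12W_k. \tag{3.5}
$$

*Proof* Assume that $\underline u^k$ and $\bar u^k$ are lower and upper solutions. They are ordered by Lemma 2.1. If $p_i<b_i$, then

$$
0<b_i-p_i=\bar u_i^k-\underline u_i^k-2h_i\le(W_k-2\delta_k)w_i.
$$

In this case $\kappa_k<\infty$, and $\kappa_k(W_k-2\delta_k)=\delta_k$ gives $\kappa_k(b_i-p_i)\le h_i$. Together with (3.1), this is (3.2) with $s=\sigma_i$. So Lemma 3.1, with $c=\bar u_i^k$, applies in every coordinate with $a_i<b_i$.

If $v_i>a_i$, then $(Av)_i+g_i(v_i)\le0$ and $f_i(v_i)\le g_i(v_i)$, which proves (3.3). If $v_i+h_i<\bar u_i^k$, then $a_i\le v_i<b_i$. Hence $(Av)_i+g_i(v_i)\ge0$ and $g_i(v_i)\le f_i(v_i+h_i)+\sigma_ih_i$, which proves (3.4).

By Lemma 3.2, the new iterates are lower and upper solutions. By construction they are nested, and $W_{k+1}\le\delta_k\le W_k/2$. The two sequences therefore have a common limit. By continuity it is both an upper and a lower solution, and by Lemma 2.1 it is the only one. □

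## 4 Global quadratic convergence

Suppose that $f_i$ is continuously differentiable on $[\underline u_i^0,\bar u_i^0]$, that $f_i'\ge c_i\ge0$ there, and that $f_i'$ has Lipschitz constant $L_i$ there. Let $\gamma>0$ satisfy

$$
L_iw_i\le\gamma\,(c_i+2\sigma_i),\qquad i=1,\dots,n. \tag{4.1}
$$

Such a $\gamma$ exists whenever $Aw>0$, in particular for $w=A^{-1}e$.

**Theorem 4.1** *Under these assumptions, Algorithm 3.1 satisfies*

$$
W_{k+1}\le\frac{\gamma W_k^2}{1+2\gamma W_k} \tag{4.2}
$$

*and (1.3) for every $k\ge0$. Consequently, if $W_0>0$,*

$$
W_k\le\frac{1}{\gamma}\left[\Big(1+\frac1{\gamma W_0}\Big)^{2^k}-1\right]^{-1}. \tag{4.3}
$$

*In particular, $W_k\le\varepsilon$ as soon as*

$$
k\ge\log_2(1+\gamma W_0)+\log_2\ln\Big(1+\frac1{\gamma\varepsilon}\Big). \tag{4.4}
$$

*Proof* In iteration $k$ we have $m_i\ge c_i$ and

$$
M_i-m_i\le L_iw_iW_k\le\gamma W_k(m_i+2\sigma_i).
$$

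Thus $\kappa_k\le\gamma W_k$. Since $\kappa\mapsto\kappa/(1+2\kappa)$ is increasing, (3.5) gives (4.2).

With $y_k=\gamma W_k$, (4.2) reads $y_{k+1}\le y_k^2/(1+2y_k)$. Hence

$$
\frac{y_{k+1}}{1+y_{k+1}}\le\frac{y_k^2}{1+2y_k+y_k^2}=\Big(\frac{y_k}{1+y_k}\Big)^2.
$$

This is (1.3), and iterating it gives (4.3). Finally, $\ln(1+1/y_0)\ge1/(1+y_0)$. So (4.4) implies $(1+1/y_0)^{2^k}\ge1+1/(\gamma\varepsilon)$, and then (4.3) gives $W_k\le\varepsilon$. □

**Remark 4.1** The proofs remain valid if $\kappa_k$ is replaced by $\gamma W_k$. Once $\gamma$ is known, an iteration therefore needs only two values of $f$ and no derivatives. If the $f_i'$ are only Hölder continuous with exponent $\alpha$, and $c_i+2\sigma_i>0$, then $\kappa_k=O(W_k^\alpha)$ and the order is at least $1+\alpha$.

## 5 Extension to one-sided subproblems

Algorithm 3.1 uses two-sided subproblems even when $\psi=+\infty$. In that case one can keep the quadratic order with ordinary LCPs, although the global bound is weaker.

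**Algorithm 5.1** Let $\psi=+\infty$. Modify Algorithm 3.1 as follows. In Step 1 take $\delta_k=\kappa_kW_k/(1+\kappa_k)$. In Step 2 take $b=\bar u^k$. In Step 3 let $v$ solve the LCP $(g,a,+\infty)$.

**Theorem 5.1** *Suppose that $\kappa_0<\infty$. Then Algorithm 5.1 produces lower and upper solutions that converge monotonically to $u$. Under the assumptions of Theorem 4.1, $\kappa_0$ is finite and*

$$
W_{k+1}\le\frac{\gamma W_k^2}{1+\gamma W_k},\qquad W_{k+2}\le\gamma^3W_k^4.
$$

*Proof* We argue by induction. As long as the intervals are nested, $\kappa_k\le\kappa_0$. If $p_i<b_i$, then

$$
\kappa_k(b_i-p_i)\le\kappa_k(W_k-\delta_k)w_i=h_i.
$$

So Lemma 3.1 applies with $c=b_i$ whenever $a_i<b_i$.

Since $g(\bar u^k)\ge f(\bar u^k)$, the vector $\bar u^k$ is an upper solution of the LCP. Lemma 2.1 gives $v\le\bar u^k$. Moreover $Av+g(v)\ge0$, with equality in the coordinates where $v_i>a_i$. Lemma 3.1 now yields (3.3) and (3.4), and Lemma 3.2 completes the induction.

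Thus $W_{k+1}\le\kappa_kW_k/(1+\kappa_k)\le\kappa_0W_k/(1+\kappa_0)$, and convergence follows as in Theorem 3.1. The remaining estimates follow from $\kappa_k\le\gamma W_k$. □

## 6 Optimality of the order

A *call* specifies an affine problem $(g,a,b)$ and returns its solution $v$ together with $Av$. Calls include matrix-vector products ($a=b$) and linear systems whose matrix is $A$ plus a nonnegative diagonal matrix (infinite bounds).

Fix an integer $q\ge1$. A *$k$-round method* is a deterministic procedure that is given $f,\phi,\psi$, an initial pair, and the vector $Ae$. It makes $k$ rounds of $q$ calls and then outputs a vector. The calls of a round may depend arbitrarily on the answers in earlier rounds. There is no other access to $A$, and all other computation is free.

Algorithms 3.1 and 5.1 with $w=e$ are such methods with $q=1$. The iteration of [1] is one with $q=2$.

Let $\mathcal A$ be the class of symmetric matrices $A=I-B$ with $B\ge0$ and $Be\le e/4$. These are M-matrices with spectrum in $[3/4,5/4]$. Errors in this section are measured in the maximum norm.

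**Theorem 6.1**

(i) *Let $\rho\in C^2(\mathbb R)$ be nondecreasing and not affine. There are $t_0\in\mathbb R$, $R>0$ and $\vartheta\in(0,1)$, depending only on $\rho$ and $q$, with the following property. For every $k$ there is a complementarity problem with $f_i=\rho+\mathrm{const}_i$ and initial pair $(t_0\mp R)e$ on which every $k$-round method has error at least $\vartheta^{2^k}$ for some $A\in\mathcal A$.*

(ii) *There are $c,C>0$, depending only on $q$, with the following property. Let $L\ge16$, $0<\varepsilon\le1/(40L)$ and*

$$
k<c\ln L+\log_2\ln\frac1{L\varepsilon}-C.
$$

*Then there is a complementarity problem with $0\le f_i'\le1$, with $L$-Lipschitz $f_i'$, and with initial pair $\mp e$, on which every $k$-round method has error greater than $\varepsilon$ for some $A\in\mathcal A$.*

*In both parts the dimension depends on the parameters, including $k$.*

On $\mathcal A$ the choice $w=e$ gives $\sigma_i\ge3/4$. Theorem 4.1 then applies with $\gamma=\max_{|t-t_0|\le R}|\rho''(t)|$ in (i), and with $\gamma=L$ in (ii). So in (i), $\log_2\ln(1/\varepsilon)+O(1)$ rounds are necessary and sufficient. In (ii), the first term of (4.4) is optimal up to a constant factor, and the second has the optimal coefficient.

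For the proof we put

$$
Q=3^q,\qquad m=64Q,\qquad c_0=\frac1{4000m^2},\qquad T=\Big\{\frac1m,\frac2m,\dots,1\Big\},\qquad T_\pm=T\cup(-T).
$$

**Lemma 6.1** *Let $\eta>0$. Let $\mathcal X$ be a finite set of functions on $T_\pm$, none of which is within $\eta$ of an affine function at more than four points. Let $Z$ be a real vector space of dimension $D$. For $1\le i\le N$ and $1\le\pi\le Q$, let $\Lambda_{i\pi}(z,s)$ be linear in $z\in Z$ and affine in $s\in\mathbb R$. Let $Y\subset\mathbb R^N$ be a subspace, and assume*

$$
\dim Y\le N/4,\qquad |\mathcal X|\,(8mQN+1)^D<2^N. \tag{6.1}
$$

*Then there is $r\in[-1,1]^N\cap Y^\perp$ such that, for every $X\in\mathcal X$ and $z\in Z$, at least $N/4$ indices $i$ satisfy*

$$
r_i\in T_\pm\quad\text{and}\quad\min_\pi|X(r_i)-\Lambda_{i\pi}(z,r_i)|>\eta.
$$

*Proof* Let $T_i(X,z)$ be the set of $s\in T$ such that $|X(s')-\Lambda_{i\pi}(z,s')|\le\eta$ for some $\pi$ and some $s'\in\{s,-s\}$. It has at most $4Q=m/16$ elements.

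For fixed $X$, the tuple $(T_1,\dots,T_N)$ is determined by the signs of $M=4mQN$ affine functions of $z$. The maximal number $S(M,D)$ of sign vectors of $M$ affine functions in dimension $D$ satisfies

$$
S(M,D)\le S(M-1,D)+2S(M-1,D-1),
$$

because a new function splits only cells that meet its zero hyperplane. Induction gives $S(M,D)\le(2M+1)^D$. By (6.1), fewer than $2^N$ tuples occur as $X$ and $z$ vary.

Choose $s\in T^N$ uniformly at random. For a fixed tuple, the probability that $s_i\in T_i$ for at least $N/2$ indices is at most $2^N16^{-N/2}=2^{-N}$. Hence there is an $s$ such that, for every $X$ and $z$, more than $N/2$ indices satisfy $s_i\notin T_i(X,z)$.

Let $r$ be a vertex of the nonempty polytope $\{r\in Y^\perp:|r_i|\le s_i\text{ for all }i\}$. Then $|r_i|=s_i$ for all but at most $\dim Y\le N/4$ indices, which proves the lemma. □

**Lemma 6.2** *Let $R,\nu>0$. Let $\rho_0,\dots,\rho_{k+1}\in C^1(\mathbb R)$ be nondecreasing with $\rho_j(0)=0$, and suppose that $J_j=(\mathrm{id}+\rho_j)^{-1}$ satisfies $J_j'\ge\nu$ on $[-R,R]$. For positive $\mu_1,\dots,\mu_k$ define*

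$$
d_0=\nu R/2,\qquad d_j=c_0\mu_jd_{j-1}^2.
$$

*Assume for $1\le j\le k$ that every subinterval of $[-R,R]$ of length at most $d_{j-1}$ is a union of at most two intervals on each of which $J_j$ is $C^2$ with $|J_j''|\ge\mu_j$.*

*Then there is a complementarity problem, with each $f_i$ equal to some $\rho_j$ plus a constant and with initial pair $\mp Re$, on which every $k$-round method has error at least $\nu d_k/40$ for some $A\in\mathcal A$. The matrices used all have the same vector $Ae$.*

*Proof* **Step 1: the problem.** Split the coordinates into blocks $0,\dots,k+1$ of a common even size $N$, to be chosen large. Write $v^{[j]}$ for block $j$ of $v$. In block $j\ge1$ let $f_i=\rho_j$. On the two halves of block $0$ let $f_i=\rho_0\pm R/2$. Let $\phi=-Re$ and $\psi=+\infty$.

We use matrices $A=I-B$ whose only nonzero blocks of $B$ are

$$
B_{j,j-1}=B_{j-1,j}^T=\frac{ee^T+r_jt_j^T}{8N},\qquad 1\le j\le k+1,
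$$

where $r_j,t_j\in[-1,1]^N$ are orthogonal to $e$. Each such block is nonnegative and has row and column sums $1/8$. Thus $A\in\mathcal A$, and $Ae$ does not depend on the $r_j,t_j$.

Since $Ae\ge3e/4$, the vectors $\mp Re$ are lower and upper solutions of the unconstrained equation $Au+f(u)=0$. By Theorem 3.1 this equation has a solution with $\|u\|_\infty\le R$. It is also the solution of our complementarity problem.

Let $u,u'$ be the solutions for two such matrices $A,A'$. Then $(A'+H)(u'-u)=-(A'-A)u$ for a diagonal matrix $H\ge0$. As $A'+H$ is an M-matrix with $(A'+H)e\ge3e/4$,

$$
\|u'-u\|_\infty\le\tfrac43\|(A'-A)u\|_\infty. \tag{6.2}
$$

**Step 2: the invariant.** Fix a method. We construct matrices $A_0,\dots,A_k$, where $A_j$ has $r_l=t_l=0$ for $l>j$. At stage $j$, let $u$ be the solution for $A_j$. Let $V$ be the span of $e$ and of the solutions returned in the first $j$ rounds on $A_j$, and let $V^{[l]}$ be its projection onto block $l$. We maintain

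$$
\|u^{[j]}-y\|_1\ge Nd_j\qquad\text{for all }y\in V^{[j]}. \tag{6.3}
$$

For $j=0$, the entries of $u^{[0]}$ are $J_0(\beta\pm R/2)$ for some $|\beta|\le R/8$. These two values differ by at least $\nu R$, and each occupies half of the block. Hence (6.3) holds.

**Step 3: undetectable perturbations.** Suppose that (6.3) holds for some $j\le k$. Taking $y=0$ shows that $d_j\le R$. By the duality of $\ell_1$ and $\ell_\infty$, followed by scaling, there is $t\in[-1,1]^N$ with

$$
t\perp V^{[j]},\qquad t^Tu^{[j]}=Nd_j.
$$

Put $Y=V^{[j+1]}$, so that $e\in Y$ and $\dim Y\le qk+1$. For $r\in[-1,1]^N\cap Y^\perp$, obtain $A(r)$ from $A_j$ by setting $r_{j+1}=r$ and $t_{j+1}=t$. Let $u(r)$ be the corresponding solution.

We have $A(r)v=A_jv$ for all $v\in V$. Since affine problems have unique solutions, the first $j$ rounds are the same for $A(r)$ as for $A_j$. In particular, the calls of round $j+1$, if there is one, do not depend on $r$.

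The rows of $I-A_j$ in block $j+1$ are identical, so $u^{[j+1]}$ is a multiple of $e$ and $r^Tu^{[j+1]}=0$. Therefore $\|(A(r)-A_j)u\|_\infty\le d_j/8$, and (6.2) gives $\|u(r)-u\|_\infty\le d_j/6$. The equations in block $j+1$ now read

$$
u(r)^{[j+1]}_i=J_{j+1}(\beta+\beta'r_i), \tag{6.4}
$$

where $|\beta|\le R/4$ and $\beta'=t^Tu(r)^{[j]}/(8N)\in[5d_j/48,\,7d_j/48]$. The pair $(\beta,\beta')$ depends on $r$, but it always lies in

$$
G=[-R/4,R/4]\times[d_j/10,d_j/6].
$$

**Step 4: the choice of $r$ for $j<k$.** Put $\eta=8d_{j+1}=\mu_{j+1}d_j^2/(500m^2)$. For $(\beta,\beta')\in G$, the points $\beta+\beta's$ with $s\in T_\pm$ lie in a subinterval of $[-R,R]$ of length at most $d_j/3$. They are at least $\Delta=d_j/(10m)$ apart.

Among any five of these points, three lie in an interval on which $|J_{j+1}''|\ge\mu_{j+1}$. At the middle one, $J_{j+1}$ differs from the chord through the other two by at least $\mu_{j+1}\Delta^2/2>2\eta$. So no affine function is within $\eta$ of $s\mapsto J_{j+1}(\beta+\beta's)$ at five points of $T_\pm$.

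Let $\mathcal X$ consist of these functions, with $(\beta,\beta')$ ranging over a finite subset of $G$ that is $\eta/2$-dense in the $\ell_1$ distance. Its cardinality is bounded independently of $N$ and of the method.

Let $v_1,\dots,v_q$ be the solutions returned in round $j+1$ on $A(r)$. For some scalars $\xi_l,\xi_l'$ we have $((I-A(r))v_l)^{[j+1]}=\xi_le+\xi_l'r$. Hence the $i$th entry of $v_l^{[j+1]}$ is one of the two bounds prescribed in the call, or else it equals

$$
\frac{\xi_l+\xi_l'r_i-g_{li}(0)}{1+g_{li}'},
$$

where $g_{li}$ is the affine function prescribed in that coordinate. An infinite bound is never attained and may be replaced by $0$ in this list.

It follows that, for $y\in Y$ and $\alpha\in\mathbb R^q$, the $i$th entry of $y+\sum_l\alpha_lv_l^{[j+1]}$ equals one of $Q=3^q$ expressions $\Lambda_{i\pi}(z,r_i)$, where

$$
z=\big(y,(\alpha_l,\alpha_l\xi_l,\alpha_l\xi_l')_{l\le q}\big)\in Z=Y\times\mathbb R^{3q}.
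$$

The functions $\Lambda_{i\pi}$ are linear in $z$ and affine in the second argument. They are determined by the calls, so they do not depend on $r$.

Since $\dim Z\le qk+3q+1$, condition (6.1) holds at all stages if $N$ is large enough. This $N$ can be fixed independently of the method. Take $r$ from Lemma 6.1. The function $J_{j+1}$ is $1$-Lipschitz, so the function of $r_i$ in (6.4) is within $\eta/2$ of a member of $\mathcal X$. Therefore, for all $y$ and $\alpha$,

$$
\Big\|u(r)^{[j+1]}-y-\sum_l\alpha_lv_l^{[j+1]}\Big\|_1\ge\frac N4\cdot\frac\eta2=Nd_{j+1}.
$$

Thus $A_{j+1}=A(r)$ satisfies (6.3).

**Step 5: the error.** Apply Step 3 with $j=k$ and with any $r\in Y^\perp$ such that $\|r\|_\infty=1$. The method gives the same output for $A_k$ and $A(r)$.

Since $r\perp e$, two entries of $r$ differ by at least $1$. By (6.4), two entries of $u(r)^{[k+1]}$ differ by at least $\nu d_k/10$, whereas $u^{[k+1]}$ is constant. Hence $\|u(r)-u\|_\infty\ge\nu d_k/20$, and the error is at least $\nu d_k/40$ for one of the two matrices. □

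*Proof of Theorem 6.1* (i) Choose $t_0$ with $\rho''(t_0)\ne0$. The substitution $u=t_0e+\tilde u$ adds only the known vector $t_0Ae$ to the matrix term, both in the problem and in the calls. This vector is the same for all matrices of Lemma 6.2 and can be absorbed in the constants of the $f_i$. So we may assume $t_0=0$ and $\rho(0)=0$.

The function $J=(\mathrm{id}+\rho)^{-1}$ has $J''(0)=-\rho''(0)/(1+\rho'(0))^3\ne0$. Choose $R,\mu,\nu>0$ such that $J'\ge\nu$ and $|J''|\ge\mu$ on $[-R,R]$, and such that $c_0\mu\nu R/2<1$. Lemma 6.2 with $\rho_j=\rho$ and $\mu_j=\mu$ gives an error of at least

$$
\frac{\nu}{40c_0\mu}(c_0\mu d_0)^{2^k}\ge\vartheta^{2^k},\qquad\text{where }\ \vartheta=c_0\mu d_0\min\Big\{1,\frac{\nu}{40c_0\mu}\Big\}.
$$

(ii) Take $R=1$, $\nu=1/2$ and $\rho_0=\rho_{k+1}=0$. For $1\le j\le k$ define recursively

$$
\mu_j=\min\Big\{\frac1{2d_{j-1}},\frac L8\Big\},\qquad J_j(x)=\int_0^x\Big(\frac12+\mu_j\operatorname{dist}(s,2d_{j-1}\mathbb Z)\Big)\,ds,
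$$

and put $\rho_j=J_j^{-1}-\mathrm{id}$. Then $1/2\le J_j'\le1$. Hence $0\le\rho_j'\le1$, and $\rho_j'$ has Lipschitz constant at most $8\mu_j\le L$. Between consecutive multiples of $d_{j-1}$ we have $|J_j''|=\mu_j$, so Lemma 6.2 applies.

With $\omega=c_0/2$ and $y_j=Ld_j/4$,

$$
y_0=L/16\ge1,\qquad y_j=\omega\min\{y_{j-1},y_{j-1}^2\}.
$$

The worst-case error is at least $d_k/80=y_k/(20L)$. If it is at most $\varepsilon$, then $y_k\le20L\varepsilon\le1/2$. Let $l\le k$ be the first index with $y_l<1$. Then $y_l=\omega^ly_0\in[\omega,1)$, so $l>\ln(L/16)/\ln(1/\omega)$. Moreover,

$$
L\varepsilon\ge\omega y_k=(\omega y_l)^{2^{k-l}}\ge\omega^{2^{k-l+1}}.
$$

Consequently,

$$
k\ge\frac{\ln(L/16)}{\ln(1/\omega)}+\log_2\ln\frac1{L\varepsilon}-\log_2\ln\frac1\omega-1,
$$

which proves (ii). □

## 7 Examples

We apply the estimates to the two nonlinearities tested in [1]. The figures below are proved bounds; we report no computations.

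**Example 1** Let $f_i(t)=\lambda\exp(t)+\mathrm{const}_i$ with $\lambda>0$. Let $Ae\ge0$ and $w=e$. Then $\kappa_k\le\exp(W_k)-1$, so $\kappa_k/(1+2\kappa_k)\le1-\exp(-W_k)\le W_k$. Theorem 3.1 gives

$$
W_{k+1}\le\min\{1/2,W_k\}\,W_k,
$$

independently of $A$, $\lambda$, the constants and the obstacles. For $W_0\ge1$ and $\varepsilon\le1/2$, Algorithm 3.1 therefore needs at most $\lceil\log_2(2W_0)\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil$ subproblems.

For comparison, take $n=1$, $A=1$, $f(t)=\exp(t)-1$, $\phi=0$ and the initial pair $0,W_0$. In the method of [1] the lower iterate stays at $0$, and the upper iterate $x$ is replaced by

$$
\max\Big\{0,\ x-\frac{x+\exp(x)-1}{1+\exp(x)}\Big\}\ge x-2.
$$

That method needs at least $(W_0-1)/2$ iterations to reduce the gap to $1$. Algorithm 3.1 needs at most $\lceil\log_2W_0\rceil$.

**Example 2** Let $A$ be the five-point Dirichlet Laplacian on the unit square. Let $\phi=0$, $\psi=+\infty$ and $f_i(t)=\arctan t+f_i(0)$ with $|f_i(0)|\le10$. Take $w_i=1+4x_i(1-x_i)$, where $x_i$ is the first coordinate of node $i$.

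Then $e\le w\le2e$, $Aw\ge8e$ and $\sigma_i\ge4$. Since $|f_i''|\le2/3$, (4.1) holds with $\gamma=1/6$. By Lemma 2.2, $0$ and $\frac54w$ form an initial pair. Estimate (4.3) becomes

$$
W_k\le\frac{6}{5.8^{\,2^k}-1}.
$$

On every mesh, four subproblems enclose each component of the discrete solution in an interval of length less than $10^{-11}$.

## 8 Conclusions

For obstacle problems with an M-matrix and a nondecreasing diagonal nonlinearity, one affine subproblem per iteration suffices to generate both monotone sequences. With a Lipschitz derivative and two-sided subproblems, the normalized gap is squared in every iteration, from any initial pair. Order two per subproblem is the best possible, uniformly in the dimension, for deterministic methods that access the matrix through such subproblems and matrix-vector products.

All subproblems were assumed to be solved exactly. The lower bound does not cover methods that read the entries of $A$, and we have not determined the optimal constant in front of the first term of (4.4).
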